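# On the cost of the tolerance when approximating convex bodies using multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex body in $\mathbb R^q$ can be approximated by applying a primal or dual Benson type algorithm with tolerance $\varepsilon$ to an associated multiobjective program. We show that a positive tolerance can be far more expensive than an exact solution. For a polytope with $n$ faces, tolerance zero requires $O(n)$ scalar problems. A positive tolerance can force the primal algorithm to end with $\Theta(n^{\lceil q/2\rceil})$ vertices and the dual algorithm with $\Theta(n^{\lfloor q/2\rfloor})$, each costing one scalar problem. These orders are the largest possible, and no vertex selection rule avoids them. In terms of the tolerance, the worst-case cost is $\varepsilon^{-\Theta(q^2)}$. As a by-product, the approximations of Dudley and of Bronshteyn and Ivanov do not have optimal combinatorial complexity for $q\ge6$.

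## 1 Introduction

Let $X\subseteq\mathbb R^m$ be a convex body and let $G\in\mathbb R^{q\times m}$ have rank $q$. The convex projection problem is to

$$\text{approximate}\quad Y:=\{Gx\mid x\in X\}\tag{CPP}$$

by a polytope. Following [16, 18, 19], one passes to the multiobjective convex program

$$\min\ \begin{pmatrix}Gx\\-e^TGx\end{pmatrix}\quad\text{w.r.t. }\le_{\mathbb R^{q+1}_+}\quad\text{s.t. }x\in X,\tag{MOCP}$$

where $e=(1,\dots,1)^T$, and applies the primal or dual Benson type algorithm [6, 17] with a tolerance $\varepsilon$. The result is cut with the hyperplane $H:=\{v\mid e^Tv=0\}$. This yields an outer or inner approximation $Y_{approx}$ of $Y$. Löhne, Zhao and Shao [19] proved for both algorithms the tight bound

$$d_H(Y_{approx},Y)\le\varepsilon\sqrt{q^2+q-1}\tag{1}$$

on the Hausdorff distance.

We ask whether accepting this error saves work. The stopping criterion behind (1) must be verified at every vertex of a polyhedron of dimension $q+1$. Let $M$ be the number of vertices of this final polyhedron, and let $N\ge M$ be the number of scalar problems solved after initialization. The dimension $q\ge3$ is fixed.

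If $Y$ is a polytope with $n$ faces and $\varepsilon=0$, then $N=O(n)$ for both algorithms. For $\varepsilon>0$ we obtain

$$M=O(n^{\lceil q/2\rceil})\ \text{ (primal)},\qquad M=O(n^{\lfloor q/2\rfloor})\ \text{ (dual)}.$$

Our first main result is that both bounds are tight, however the vertices and the optimal solutions are chosen. In the primal examples the algorithm even returns $Y$ itself. The additional vertices lie outside $H$ and are discarded at the end. Already for $q=3$, the tolerance turns a linear cost into a quadratic one and leaves the output unchanged.

Our second main result concerns the dependence on $\varepsilon$ for bodies in a fixed ball. Both algorithms make $O(\varepsilon^{-(q-1)/2})$ cuts. Nevertheless, for every small $\varepsilon$ there are bodies which force

$$N\ge c\,\varepsilon^{-\frac12(\lfloor q^2/4\rfloor-1)}\ \text{ (primal)},\qquad N\ge c\,\varepsilon^{-\frac12\lfloor (q-1)^2/4\rfloor}\ \text{ (dual)}.$$

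Conversely, $N=O(\varepsilon^{-(q-1)(q+2)/4})$ always holds. So the worst-case exponent is quadratic in $q$. We determine its leading coefficient only up to a factor of two.

Earlier convergence results mainly count cuts, see Kamenev [14], Ararat, Ulus and Umer [3] and Alshahrani [1]. For bodies with $C^2$ boundary and positive curvature, Efremov and Kamenev [12] showed that related inner approximation methods also produce the optimal order of facets. Vertex selection rules are studied in [10, 15], and output-sensitive bounds for exact solution in [7]. Arya, Arya, da Fonseca and Mount [4] proved that every convex body of unit diameter has an $\varepsilon$-approximation with $O(\varepsilon^{-(q-1)/2})$ faces in total. They asked whether the constructions of Dudley [11] and of Bronshteyn and Ivanov [9] attain this order. Corollary 10 gives a negative answer.

Our examples build on the dwarfing idea of Avis, Bremner and Seidel [5], see also [8]: a polytope with few vertices can acquire many when an inequality is dropped. There this affects the intermediate stages of vertex enumeration. Here the tolerance hides the relevant inequalities permanently. The closest precursor of our separated point sets is Erickson's construction [13] of large regular triangulations of dense sets in $\mathbb R^3$. The separation of scales in Lemma 2 is in the spirit of deformed products [2].

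Section 2 provides notation and the point configurations. The primal algorithm is treated in Section 3 and the dual algorithm in Section 4. Section 5 concludes.

## 2 Preliminaries

We write $B$ for the Euclidean unit ball and $e^i$ for the unit vectors. The positive constants $c,C$ may change from line to line. They depend only on $q$, and on $R$ where $Y\subseteq RB$ is assumed. A set is *$\delta$-separated* if its points have mutual distances at least $\delta$. It is *$\delta$-dense* in $S$ if every point of $S$ is within distance $\delta$ of it.

Faces are nonempty, and a polyhedron is a face of itself. By the upper bound theorem [20], a polytope in $\mathbb R^d$ with $\ell$ vertices has $O(\ell^{\lfloor d/2\rfloor})$ faces. The same holds for a pointed polyhedron in $\mathbb R^d$ given by $\ell$ inequalities.

Put $\Lambda y:=(y,-e^Ty)$ and $W:=\{w\in\mathbb R^{q+1}_+\mid e^Tw=1\}$. For $w\in W$ let

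$$u(w):=\Lambda^Tw,\qquad \mu(w):=\min_{y\in Y}u(w)^Ty.$$

The map $u$ takes $W$ bijectively onto a simplex in $\sqrt q\,B$, and $u(e/(q+1))=0$. The upper image of (MOCP) and the lower image of its geometric dual are

$$\mathcal P=\Lambda Y+\mathbb R^{q+1}_+,\qquad \mathcal D=\{(w,\gamma)\in W\times\mathbb R\mid\gamma\le\mu(w)\}.$$

The first lemma is the classical packing argument, compare [9, 11, 14].

**Lemma 1.** *Let $Y\subseteq RB$ and $0<\varepsilon\le1$. For $i=1,\dots,\ell$, let $\|u^i\|\le\sqrt q$ and let $y^i$ minimize $(u^i)^Ty$ over $Y$. If $(u^i-u^j)^T(y^j-y^i)>\varepsilon$ for all $i\ne j$, then $\ell\le C\varepsilon^{-(q-1)/2}$.*

*Proof.* At most one $u^i$ vanishes, and we discard it. Put $\hat u^i=u^i/\|u^i\|$. Since $(u^i)^T(y^j-y^i)\ge0$ for all $i,j$, we get $(\hat u^i-\hat u^j)^T(y^j-y^i)>\varepsilon/\sqrt q$ for $i\ne j$. The points $y^i-\hat u^i$ lie on the boundary of $Y+B$, and their squared distances exceed $4\varepsilon/\sqrt q$. Balls of radius $c\sqrt\varepsilon$ about them are disjoint and lie in a shell of volume at most $C\sqrt\varepsilon$. ∎

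Let $A_1,\dots,A_k\subseteq\mathbb R^{q+1}$ be disjoint finite sets. A *transversal* consists of one point from each set. We call the family *joinable* if all transversals are linearly independent and there is a function $h$ on $\bigcup A_j$ such that every transversal $T$ has a vector $v_T$ with

$$a^Tv_T=h(a)\ \text{ for }a\in T,\qquad a^Tv_T>h(a)\ \text{ for }a\notin T.\tag{2}$$

Joinability is invariant under linear isomorphisms. By linear independence, (2) survives small changes of the points and of $h$, with small changes of the $v_T$. We can also extend $h$ to any larger finite set, keeping (2), by assigning very negative values.

**Lemma 2.** *Let $L_1,\dots,L_k:\mathbb R^{q+1}\to\mathbb R^2$ be linear. Suppose that $L_j$ vanishes on $A_l$ for $l>j$, and that the vectors $L_ja$, $a\in A_j$, are nonzero and have distinct directions. Then $A_1,\dots,A_k$ is joinable.*

*Proof.* Let $T=\{a^1,\dots,a^k\}$ with $a^j\in A_j$. Applying $L_1,L_2,\dots$ in turn to a linear relation shows that $T$ is independent. For $\lambda>0$ put $h(a)=-\lambda^j\|L_ja\|$ on $A_j$, and

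$$d_j=\frac{L_ja^j}{\|L_ja^j\|},\qquad v_T=-\sum_j\lambda^j\theta_jL_j^Td_j.$$

For $a\in A_j$ we have

$$\lambda^{-j}\big(a^Tv_T-h(a)\big)=\|L_ja\|-\theta_jd_j^TL_ja-\sum_{l>j}\lambda^{l-j}\theta_ld_l^TL_la.$$

Requiring this to vanish at $a^k,\dots,a^1$ determines $\theta_k,\dots,\theta_1$, and all $\theta_j\to1$ as $\lambda\to0$. For $a\in A_j\setminus\{a^j\}$ the expression tends to $\|L_ja\|-d_j^TL_ja>0$. There are finitely many transversals, so one small $\lambda$ serves for all. ∎

The lemma imposes no condition on $L_l$ over $A_j$ for $l>j$. This freedom will allow the early sets to fill spheres of high dimension.

Fix a sphere $\Sigma$ of dimension $q-2$, with center $w^0$, in the set

$$\{w\in W\mid w_{q+1}=0,\ 0<2w_q<w_i\text{ for }i<q\}.$$

Let $\omega:=\min_{w\in\Sigma}w_q\in(0,1)$. For $b\in\Sigma$ define $g_b\in\mathbb R^{q+1}$ by $(g_b)_i=2(b-w^0)^T(b-e^i)$ for $i\le q$ and $(g_b)_{q+1}=0$. Then

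$$|(g_b)_i|\le2,\qquad w^Tg_b=\|w-b\|^2\quad\text{for }w\in\Sigma.\tag{3}$$

The set $U:=\{b\in\Sigma\mid(g_b)_i>0\text{ for all }i<q\}$ is open in $\Sigma$. It contains the point $p$ at which $w_q$ is maximal. A prime denotes the exchange of the last two coordinates, so $\Sigma'$ and $U'$ lie in the facet $w_q=0$ of $W$.

We also fix a linear map $\xi=(\xi_1,\dots,\xi_{q-1}):\mathbb R^{q+1}\to\mathbb R^{q-1}$ whose restriction to the affine hull of $\Sigma$ is a similarity taking $\Sigma$ to the unit sphere and $p$ to $e^{q-1}$.

**Lemma 3.**

(i) *Let $k\in\{\lfloor q/2\rfloor,\lceil q/2\rceil\}$. There are points $p_1,\dots,p_k\in U\cup U'$, no two equal or mirror images, with $p_j\in U$ for $j\le q/2$, such that the following holds. For every $r$ there is a joinable family of $r$-point sets $A_1,\dots,A_k$, where $A_j$ lies on a great circle of $\Sigma$ or $\Sigma'$ and is as close to $p_j$ as desired.*

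(ii) *For small $\delta$, some $\delta$-separated subset of $U\cup U'$ contains a joinable family with at least $c\,\delta^{1-\lfloor q^2/4\rfloor}$ transversals.*

(iii) *For small $\delta$, some $\delta$-separated subset of $U$ contains a joinable family with at least $c\,\delta^{-\lfloor(q-1)^2/4\rfloor}$ transversals.*

*Proof.* (i) The linear hull $V$ of $\Sigma$ has dimension $q$. Let $E\subseteq V$ be a subspace with $\dim E\le q-2$. For generic $b\in U$ we have $b\notin E$ and, unless $E=\{0\}$, also $E\not\subseteq g_b^\perp$. Hence the image of $V\cap g_b^\perp$ in $V/E$ has dimension at least two. The space $V\cap g_b^\perp$ is spanned by $b$ and the tangent vectors of $\Sigma$ at $b$. So there is a tangent vector $t$ such that $b,t$ are independent modulo $E$.

Repeating this step gives $\lfloor q/2\rfloor$ pairs $(p_j,t_j)$ whose members are jointly independent. If $q$ is odd, their span meets $V'$ in dimension $q-2$. The same step in $V'$ then gives one more pair.

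Let $\Gamma_j(s)=p_j+st_j+O(s^2)$ parametrize a great circle, and put $A_j=\{\Gamma_j(i\rho)\mid i=1,\dots,r\}$. Complete the $p_j,t_j$ to a basis, and apply the isomorphism which divides each $t_j$ by $\rho$ and fixes the other basis vectors. As $\rho\to0$, the image of $\Gamma_j(i\rho)$ tends to $p_j+it_j$. The limit family is joinable by Lemma 2, with $L_j$ giving the coordinates of $p_j$ and $t_j$. Hence $A_1,\dots,A_k$ is joinable for small $\rho$.

(ii) Put $\Sigma_0=\Sigma'$ and $L_0w=(w_{q+1},\xi_1(w))$. For $1\le j\le(q-2)/2$ put

$$\Sigma_j=\{w\in\Sigma\mid\xi_1(w)=\dots=\xi_{2j-1}(w)=0\},\qquad L_j=(\xi_{2j},\xi_{2j+1}).$$

Each $L_j$ vanishes on the later spheres, and its two components are independent on the linear hull of $\Sigma_j$. For $j=0$ this holds because $\xi_1(w^0)=0$. Indeed, $\xi_1|_V$ is then not a multiple of $w_q$, so it does not vanish identically on $V\cap V'$.

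Since $p\in\Sigma_j$ for $j\ge1$, we can fix in each $\Sigma_j\cap(U\cup U')$ a closed cap on which $L_j\ne0$. These caps are disjoint. Choose a $2\delta$-separated set of at least $c\,\delta^{-\dim\Sigma_j}$ points in the interior of each cap. The preimage of a line under $L_j$ is nowhere dense in $\Sigma_j$, so a small perturbation makes the directions distinct. Now Lemma 2 applies, and

$$\sum_j\dim\Sigma_j=(q-2)+\sum_{1\le j\le(q-2)/2}(q-1-2j)=\lfloor q^2/4\rfloor-1.$$

(iii) Proceed as in (ii), with $\Sigma_j=\{w\in\Sigma\mid\xi_1(w)=\dots=\xi_{2j-2}(w)=0\}$ and $L_j=(\xi_{2j-1},\xi_{2j})$ for $1\le j\le(q-1)/2$. The dimensions $q-2j$ sum to $\lfloor(q-1)^2/4\rfloor$. ∎

## 3 Cost bounds for the primal algorithm

The primal algorithm starts from $\mathcal P_0=\{v\mid v_i\ge\mu(e^i)\text{ for all }i\}$. In each iteration it selects a vertex $v$ of the current polyhedron which has not yet been accepted. It solves the translative scalarization together with its dual,

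$$z(v)=\min\{z\mid v+ze\in\mathcal P\}=\max_{w\in W}\big(\mu(w)-w^Tv\big).$$

If $z(v)\le\varepsilon$, the vertex is accepted. Otherwise a maximizer $w$ is chosen and the *cut* $\{\tilde v\mid w^T\tilde v\ge\mu(w)\}$ is imposed. When all current vertices are accepted, the algorithm returns the polyhedron $\mathcal P_{outer}$ and the set $Y_{outer}=\{y\mid\Lambda y\in\mathcal P_{outer}\}$. By [17, 19],

$$\mathcal P_{outer}+\varepsilon e\subseteq\mathcal P.\tag{4}$$

A *run* is any execution, with arbitrary choices of vertices and optimal solutions. We begin with upper bounds, which use standard arguments.

**Proposition 4.** *Consider any run of the primal algorithm.*

(i) *If $Y$ is a polytope with $n$ faces, then $M\le Cn^{\lceil q/2\rceil}$ and $N\le Cn^{\lfloor q/2\rfloor+1}$. If moreover $\varepsilon=0$, then $N\le2^{q+2}n$.*

(ii) *If $Y\subseteq RB$ and $0<\varepsilon\le1$, then $N\le C\varepsilon^{-(q-1)(q+2)/4}$.*

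*Proof.* Suppose that $\ell$ cuts are made. The vertices created by a cut lie in a hyperplane of dimension $q$. The upper bound theorem therefore gives $M\le C(\ell+1)^{\lceil q/2\rceil}$ and $N\le C(\ell+1)^{\lfloor q/2\rfloor+1}$. It remains to bound $\ell$. Let cut $j$ arise from $v^j,w^j$, and put $o^j=v^j+z(v^j)e$. For $i<j$ we have

$$(w^i)^To^i=\mu(w^i),\qquad (w^i)^To^j>\mu(w^i)+\varepsilon.\tag{5}$$

(i) By (5), the points $o^j$ lie in the relative interiors of distinct faces of $\mathcal P$. As a Minkowski sum, $\mathcal P$ has at most $2^{q+1}n$ faces, and this bounds $\ell$. For $\varepsilon=0$, an accepted vertex belongs to $\mathcal P$ and hence is a vertex of $\mathcal P$.

(ii) Choose $y^j\in Y$ with $\Lambda y^j\le o^j$. By (5), $y^j$ minimizes $u(w^j)$, and $\Lambda y^j$ agrees with $o^j$ on the support of $w^j$. If $i<j$ and $w^i,w^j$ have the same support, then (5) gives $u(w^i)^T(y^j-y^i)>\varepsilon$. Applying Lemma 1 to each support yields $\ell\le C\varepsilon^{-(q-1)/2}$. ∎

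For the lower bounds we construct a complicated polyhedron $Q$ which the algorithm cannot distinguish from a much simpler upper image.

Let $A\subseteq U\cup U'$ be a finite set meeting both $U$ and $U'$. For $b\in\operatorname{cl}U$, let $K(b)$ consist of the minimizers of $\|w-b\|^2/w_q$ over $A\cap U$ together with the minimizers of $\|w-b'\|^2/w_{q+1}$ over $A\cap U'$. Let $\nu(A)$ be the number of subsets of $A$ contained in some $K(b)$.

**Proposition 5.** *Let $A$ as above be $\delta$-separated, where $\delta\le1$, and let it contain a joinable family with $\tau$ transversals. Let $0<\varepsilon\le\omega\delta^2/16$. Then there is a $q$-dimensional polytope $Y\subseteq CB$ with at most $2^{q+1}\nu(A)$ faces such that every run with tolerance $\varepsilon$ satisfies*

$$Y_{outer}=Y\qquad\text{and}\qquad M\ge2^{-q-1}\tau.$$

*Proof.* Extend $h$ from (2) to $A$. Adding a constant to $h$ and the same multiple of $e$ to each $v_T$ makes all $v_T$ positive. The functions $h$ for which (2) holds with positive $v_T$ form an open cone. We may therefore assume that $h$ is *generic*, meaning that it avoids finitely many hyperplanes of $\mathbb R^A$ specified below. We may also assume $|h|\le\eta$, where $0<\eta\le\omega\varepsilon$ is as small as we wish.

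*Step 1: the body.* Write $v=(x,s,t)$ with $x\in\mathbb R^{q-1}$, and put $\sigma=e^Tx$. Define

$$Q=\{v\mid x\ge0,\ \ s,t\ge-1,\ \ e^Tv\ge-\varepsilon,\ \ a^Tv\ge h(a)\text{ for }a\in A\}$$

and $Q_0=\{v\in Q\mid e^Tv=-\varepsilon\}$. Let $Y$ be given by $\Lambda Y=Q_0+\frac{\varepsilon}{q+1}e$. Clearly $Y\subseteq CB$. The algorithm commutes with translations, so we work with $\mathcal P=Q_0+\mathbb R^{q+1}_+\subseteq Q$.

For $a\in\Sigma$ and $x\ge0$ we have $a^Tv\ge a_q(2\sigma+s)$. Hence

$$x\ge0,\quad2\sigma+s\ge\varepsilon\quad\Longrightarrow\quad a^Tv\ge h(a)\ \text{ for all }a\in A\cap U.\tag{6}$$

The same holds with $t$ and $U'$ in place of $s$ and $U$. Thus $Q_0$ contains every $v$ with $e^Tv=-\varepsilon$, $x\ge0$, $\sigma\ge1/2$ and $s,t\in[-1,0]$. It follows that $Y$ has interior points. Since $q\ge3$, it also follows that $\mathcal P_0=\{v\mid x\ge0,\ s,t\ge-1\}$.

*Step 2: $\mathcal P$ and $Q$ agree on the half-space $\sigma\ge\varepsilon$.* Let $v\in Q$ with $\sigma\ge\varepsilon$, and put $\theta=\min\{\sigma,1\}$. Define

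$$\bar v=\begin{cases}(x,\ s,\ \min\{t,-\varepsilon\})&\text{if }s\le-\sigma,\\ (x,\ \min\{s,-\varepsilon\},\ t)&\text{if }t\le-\sigma<s,\\ (\theta x/\sigma,\ -\theta,\ -\theta)&\text{otherwise.}\end{cases}$$

Then $\bar v\le v$ and $e^T\bar v\le-\varepsilon$. The inequalities from $U$ do not involve $t$, and those from $U'$ do not involve $s$. Together with (6), this shows that $\bar v$ satisfies all inequalities of $Q$ except possibly the one for the coordinate sum. So the segment $[\bar v,v]$ contains a point of $Q_0$, and $v\in\mathcal P$.

*Step 3: every cut is a defining inequality of $Q$.* Write each of these inequalities as $w^Tv\ge h(w)$ with $w\in W$, and argue by induction. Suppose a cut is made at the vertex $v$, and let $o=v+z(v)e$. Since $v\in\mathcal P_0$ and $z(v)>\varepsilon$, Step 2 shows that $\mathcal P=Q$ near $o$. The inequalities already in use are strict at $o$.

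If two unused inequalities $w,\tilde w$ were active at $o$, then

$$h(w)-w^Tv=h(\tilde w)-\tilde w^Tv.$$

At least one of $w,\tilde w$ belongs to $A$, whereas $v$ is a linear function of the right-hand sides of $q+1$ inequalities in use. So this is one of finitely many nontrivial affine equations for $h|_A$, which we exclude by genericity. Exactly one inequality is therefore active at $o$. The cut supports $\mathcal P$ at $o$, so it is that inequality.

*Step 4: every $a\in A$ is used.* By symmetry assume $a\in U$. For large $t$ put

$$v=\tfrac14g_a-\tfrac18\delta^2e^q+te^{q+1}.$$

By (3) and the definition of $U$, this point satisfies all inequalities of $Q$ other than that of $a$. In particular, $w^Tv\ge\delta^2/8$ for the other points $w\in A\cap U$. On the other hand,

$$a^T(v+\varepsilon e)\le-\omega\delta^2/8+\varepsilon\le-\varepsilon<h(a).$$

If $a$ were unused, Step 3 would give $v\in\mathcal P_{outer}$, contradicting (4).

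Consequently $Y_{outer}=Y$. For each transversal $T$ we have $v_T\in Q\subseteq\mathcal P_{outer}$. So the inequalities of $T$ are simultaneously active on a face of $\mathcal P_{outer}$, and hence at a vertex. By genericity, at most $q+1$ inequalities from $A$ are active at any point. Thus $M\ge2^{-q-1}\tau$.

*Step 5: $Y$ has few faces.* It suffices to show that, for small $\eta$, every set $I\subseteq A$ of inequalities active at a point of $Q_0$ lies in some $K(b)$. There are finitely many sets $I$, and $Q_0$ is uniformly bounded. By compactness it is therefore enough to treat $h|_A=0$.

So let $x\ge0$, $e^Tv=-\varepsilon$ and $a^Tv\ge0$ on $A$, with equality on $I$. We have $x\ne0$, since otherwise $s,t\ge0$. There is a unique $s^*$ with $\min_{w\in\Sigma}w^T(x,s^*,0)=0$. The minimizer $b$ is unique, and $(x,s^*,0)=\kappa g_b$ for some $\kappa>0$. The point $b$ depends continuously on $x$ and lies in $U$ if $x>0$. Hence $b\in\operatorname{cl}U$. By (3),

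$$w^Tv=\kappa\|w-b\|^2+(s-s^*)w_q\ \text{ on }\Sigma,\qquad w^Tv=\kappa\|w-b'\|^2+(t-s^*)w_{q+1}\ \text{ on }\Sigma'.$$

Dividing by $w_q$ and $w_{q+1}$, respectively, gives $I\subseteq K(b)$. ∎

**Theorem 6.**

(i) *For every large $n$ there are a polytope $Y\subseteq CB$ with at most $n$ faces and a tolerance $\varepsilon>0$ such that every run of the primal algorithm satisfies*
$$Y_{outer}=Y\qquad\text{and}\qquad N\ge M\ge c\,n^{\lceil q/2\rceil}.$$

(ii) *For every small $\varepsilon>0$ there is a polytope $Y\subseteq CB$ with at most $C\varepsilon^{-(q-2)/2}$ faces such that every run with tolerance $\varepsilon$ satisfies*
$$Y_{outer}=Y\qquad\text{and}\qquad N\ge M\ge c\,\varepsilon^{-\frac12(\lfloor q^2/4\rfloor-1)}.$$

*Proof.* Suppose $A\cap U$ is $d$-dense in $U$ and $A\cap U'$ is $d$-dense in $U'$. Then both minima defining $K(b)$ are at most $d^2/\omega$. Thus

$$K(b)\subseteq\{b,b'\}+\frac{d}{\sqrt\omega}\,B.\tag{7}$$

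(i) Take the family of Lemma 3(i) with $k=\lceil q/2\rceil$. Form $A$ by adding a fixed finite set $A^*$ which is $d$-dense as above. Here $d$ is small compared with the radius of $\Sigma$ and with the distances between the points $p_j,p_j'$. It does not depend on $r$. By (7), each $K(b)$ meets at most one $A_j$.

Suppose this set $A_j$ lies in $\Sigma$; the other case is symmetric. The points of $K(b)\cap A_j$ are zeros of a function $\|w-b\|^2-\kappa w_q$ with $0\le\kappa\le d^2/\omega$. This function is affine on $\Sigma$, nonnegative on $A_j$, and positive at distance more than $d/\sqrt\omega$ from $b$. On the great circle containing $A_j$ it has at most two zeros, and it is negative on the short arc between two zeros. Hence $K(b)\cap A_j$ is a single point or a pair of consecutive points.

It follows that $\nu(A)\le2^{|A^*|}(1+2kr)\le Cr$, while $\tau=r^k$. Apply Proposition 5 with $r=\lfloor cn\rfloor$ and with $\delta$ the least distance in $A$.

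(ii) Put $\delta=4\sqrt{\varepsilon/\omega}$. Extend the set from Lemma 3(ii) to a maximal $\delta$-separated subset $A$ of $U\cup U'$. For small $\delta$, (7) holds with $d=\delta$. Each $a\in A$ therefore shares a set $K(b)$ with at most $C$ other points. So $\nu(A)\le C|A|\le C\delta^{-(q-2)}$, and Proposition 5 applies. ∎

By Proposition 4(i), tolerance zero produces the same output in these examples with only $O(n)$ and $O(\varepsilon^{-(q-2)/2})$ scalar problems, respectively.

## 4 Cost bounds for the dual algorithm

The dual algorithm starts with a minimizer $y^0$ of $u(\bar w)$ over $Y$, for a given positive weight $\bar w\in W$. It keeps a finite set $Z\subseteq Y$, initially $\{y^0\}$, and the polyhedron

$$\mathcal D(Z)=\{(w,\gamma)\in W\times\mathbb R\mid\gamma\le u(w)^Ty\text{ for all }y\in Z\}\supseteq\mathcal D.$$

In each iteration it selects a vertex $(w,\gamma)$ which has not yet been accepted, and minimizes $u(w)$ over $Y$. If $\gamma-\mu(w)\le\varepsilon$, the vertex is accepted. Otherwise a cut is made by adding a minimizer to $Z$. At termination, $\mathcal D_{outer}=\mathcal D(Z)$ and $Y_{inner}=\operatorname{conv}Z$. Now $M$ counts the vertices of $\mathcal D_{outer}$.

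In contrast to Theorem 6, this number is controlled by the output.

**Proposition 7.** *In any run of the dual algorithm, $M$ is at most $2^{q+1}$ times the number of faces of $Y_{inner}$. If $\dim Y_{inner}=q$, then $M$ is at least the number of its facets. Moreover:*

(i) *If $Y$ is a polytope with $n$ faces, then $M\le Cn^{\lfloor q/2\rfloor}$ and $N\le Cn^{\lceil q/2\rceil}$. If moreover $\varepsilon=0$, then $N\le2^{q+2}n$.*

(ii) *If $Y\subseteq RB$ and $0<\varepsilon\le1$, then $N\le C\varepsilon^{-(q^2-1)/4}$.*

*Proof.* A vertex $(w,\gamma)$ of $\mathcal D(Z)$ is determined by its active inequalities. These are given by the support of $w$ and by the face of $\operatorname{conv}Z$ on which $u(w)$ is minimal. This proves the first claim.

Now let $F$ be a facet of the full-dimensional polytope $\operatorname{conv}Z$. The inequalities of $Z\cap F$ are simultaneously active along an edge of $\mathcal D(Z)$. One end of the edge is $(e/(q+1),0)$. At the other end, $u(w)$ is a nonzero inner normal of $F$. So distinct facets give distinct vertices.

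Suppose that $\ell$ cuts are made. Then $M\le C(\ell+1)^{\lfloor q/2\rfloor}$. Each added point is a vertex of the new convex hull, and each new vertex of $\mathcal D(Z)$ corresponds to a face containing it. The upper bound theorem for the vertex figure gives $N\le C(\ell+1)^{1+\lfloor(q-1)/2\rfloor}=C(\ell+1)^{\lceil q/2\rceil}$.

If cut $j$ has weight $w^j$ and adds $y^j$, then $u(w^j)^T(y^i-y^j)>\varepsilon$ for all $i<j$. So (ii) follows from Lemma 1. In (i), the faces of $Y$ on which the $u(w^j)$ are minimal are distinct, whence $\ell\le n$. For $\varepsilon=0$, each accepted vertex is one of the at most $2^{q+1}n$ vertices of $\mathcal D$. ∎

For the lower bounds we fix an initial weight $\bar w\ne e/(q+1)$. For the excluded weight the first scalar problem has objective zero, and $y^0$ would be an arbitrary point of $Y$.

For a finite set $A\subseteq\Sigma$ and $b\in\Sigma$, let $K^*(b)$ be the set of points of $A$ nearest to $b$. Let $\nu^*(A)$ be the number of subsets of $A$ contained in some $K^*(b)$.

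**Proposition 8.** *Let $A\subseteq\Sigma$ be $\delta$-separated, where $\delta\le1$, and let $\frac12B\subseteq\operatorname{conv}\xi(A)$. Suppose $A$ contains a joinable family with $\tau$ transversals, and let $0<\varepsilon\le\delta^2/(4q+4)$. Then there is a $q$-dimensional polytope $Y\subseteq CB$ with at most $5\nu^*(A)$ faces such that, in every run with tolerance $\varepsilon$, $Y_{inner}$ has dimension $q$ and at least $2^{-q}\tau$ facets.*

*Proof.* Use orthonormal coordinates in $\mathbb R^q$ in which the last coordinate of $u(\bar w)$ is zero. Put $\beta=\varepsilon/(6\sqrt q)$, and let $0<\eta\le\beta$ be small. Extend $h$ to $A$, and scale it together with the $v_T$ so that $|h|\le\eta/2$ and $|(w^0)^Tv_T|<1$. Define

$$y_a=(\xi(a),-h(a))\quad(a\in A),\qquad y^+=(0,1),\qquad y^-=(0,-\beta).$$

For a transversal $T$, consider the affine function $(\xi(w),s)\mapsto w^Tv_T+s$, where $w$ ranges over the affine hull of $\Sigma$. It vanishes at the affinely independent points $y_a$, $a\in T$. It is positive at the other $y_a$ and at $y^+$. So $T$ spans a face of

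$$K=\operatorname{conv}\big(\{y_a\mid a\in A\}\cup\{y^+\}\big).$$

Move the points $y_a$ independently and uniformly at random within small balls, so that these faces persist and $\|y_a-(\xi(a),0)\|\le\eta$. Let $S$ consist of the $y_a$ and $y^\pm$, and put $Y=\operatorname{conv}S$. We fix an outcome with the following properties:

- No hyperplane contains $q+1$ of the $y_a$.
- The values $u(\bar w)^Ty_a$ are distinct.
- If $Z\subseteq S$, $y_a\notin Z$, and $(w,\gamma)$ is a vertex of $\mathcal D(Z)$ with $u(w)\ne0$, then $u(w)^Ty_a\ne u(w)^Ty$ for all other $y\in S$.

These hold almost surely. For the last one, note that $\mathcal D(Z)$ is independent of $y_a$.

By the choice of coordinates, $y^0$ is one of the $y_a$. We claim that no cut is made when $y^-$ minimizes $u=u(w)$. Write $u=(\tilde u,u_q)$. The inequalities $u^Ty_a\ge u^Ty^-$ give $\tilde u^T\xi(a)\ge-2\sqrt q\,\beta$ for all $a$. Hence $\|\tilde u\|\le4\sqrt q\,\beta$, and

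$$\gamma-\mu(w)\le u^T(y^0-y^-)\le6\sqrt q\,\beta=\varepsilon.$$

Now assume inductively that $Z\subseteq S\setminus\{y^-\}$ and that a cut is made. Then $u(w)\ne0$, and no point of $Z\cup\{y^-\}$ is a minimizer. By the third property, the minimizer over $S$ is unique, and so is the minimizer over $Y$. Thus $Z\subseteq S\setminus\{y^-\}$ throughout the run.

The linear form $(\xi(a),0)$ shows that $y_a$ has distance at least

$$\delta^2/2-2\eta\ge\delta^2/4>\varepsilon\sqrt{q^2+q-1}$$

from the convex hull of the other points of $S$. For $y^+$ this distance is at least $1-\eta$. By (1), all these points are found, so $Y_{inner}=K$. Each transversal lies in a facet of $K$, and each facet contains at most $q$ of the $y_a$. Hence $K$ has at least $2^{-q}\tau$ facets.

Finally, as $\eta\to0$, the polytope $Y$ tends to the bipyramid over $\operatorname{conv}\xi(A)$ with apices $y^\pm$. By compactness of the set of unit normals, for small $\eta$ the vertices of each proper face of $Y$ correspond to points in a common proper face of this bipyramid. The points of $A$ in such a face lie in some $K^*(b)$. So $Y$ has at most $4\nu^*(A)+1$ faces. ∎

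**Theorem 9.** *Fix an initial weight $\bar w\ne e/(q+1)$.*

(i) *For every large $n$ there are a polytope $Y\subseteq CB$ with at most $n$ faces and a tolerance $\varepsilon>0$ such that every run of the dual algorithm satisfies*
$$N\ge M\ge c\,n^{\lfloor q/2\rfloor}.$$

(ii) *For every small $\varepsilon>0$ there is a polytope $Y\subseteq CB$ with at most $C\varepsilon^{-(q-2)/2}$ faces such that every run with tolerance $\varepsilon$ satisfies*
$$N\ge M\ge c\,\varepsilon^{-\frac12\lfloor(q-1)^2/4\rfloor}.$$

*Proof.* For (i), form $A$ by adding a fixed, sufficiently dense finite subset of $\Sigma$ to the family of Lemma 3(i) with $k=\lfloor q/2\rfloor$. For (ii), put $\delta=\sqrt{(4q+4)\varepsilon}$ and extend the set of Lemma 3(iii) to a maximal $\delta$-separated subset $A$ of $\Sigma$. In both cases $\frac12B\subseteq\operatorname{conv}\xi(A)$.

The counts in the proof of Theorem 6 apply with the weight $w_q$ replaced by $1$. They give $\nu^*(A)\le Cr$ and $\nu^*(A)\le C\delta^{-(q-2)}$, respectively. The claims follow from Propositions 7 and 8. ∎

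The polytope $K$ also answers the question from [4]. Given a convex body in $RB$, take a finite $\sqrt\varepsilon$-dense subset of the sphere of radius $R+1$, and map each of its points to the nearest point of the body. The Bronshteyn–Ivanov polytope is the convex hull of these nearest points. The Dudley polytope is the intersection of the supporting half-spaces at these points which are normal to the connecting segments. Both have error $O(\varepsilon)$.

**Corollary 10.** *There is $R=R(q)$ such that, for every small $\varepsilon$ and each of the two constructions, some convex body in $RB$ yields a polytope with at least $c\,\varepsilon^{-\frac12\lfloor(q-1)^2/4\rfloor}$ faces, whichever dense subset is used. For $q\ge6$ this exceeds the optimal order $\varepsilon^{-(q-1)/2}$.*

*Proof.* Let $K$ be the polytope constructed for Theorem 9(ii) with separation $\delta$. Let $\|\zeta\|\le\delta/4$, let $a\ne b$ be points of $A$, and put $d=\|\xi(a)-\xi(b)\|\ge\delta$. Since $\eta\le\delta^2/16$,

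$$\big((\xi(a),0)+\zeta\big)^T(y_a-y_b)\ge d^2/2-\delta d/4-4\eta\ge0.$$

The same linear form is positive on $y_a-y^+$. Likewise, $(0,1)+\zeta$ is positive on each $y^+-y_a$. So the normal cone at every vertex of $K$ contains a ball of radius $\delta/4$ about a unit vector.

After a translation, $cB\subseteq K\subseteq CB$. Every facet of the polar $K^\circ$ then contains a $(q-1)$-dimensional ball of radius $c\delta$. Choose $R$ with $K,K^\circ\subseteq RB$, and take $\delta=C\sqrt\varepsilon$ with $C$ large.

The dense subset now meets the normal cone attached to each vertex of $K$. It also meets the outward normal cylinder over each of the balls in the facets of $K^\circ$. Hence the Bronshteyn–Ivanov polytope of $K$ is $K$, and the Dudley polytope of $K^\circ$ is $K^\circ$. Both have at least $c\,\delta^{-\lfloor(q-1)^2/4\rfloor}$ faces. ∎

## 5 Conclusion

Although the primal and dual algorithms share the error bound (1), their final polyhedra behave differently. For a polytope with $n$ faces, the worst-case numbers of vertices are $\Theta(n^{\lceil q/2\rceil})$ and $\Theta(n^{\lfloor q/2\rfloor})$, and only the primal algorithm can end with far more vertices than its output has faces. In both cases an exact solution needs only $O(n)$ scalar problems. The worst-case order of $N$ in terms of $n$ is determined for odd $q$ in the primal case and for even $q$ in the dual case. Otherwise it is determined up to a factor $n$.

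In terms of $\varepsilon$, the worst-case exponent lies between $q^2/8-O(q)$ and $q^2/4+O(q)$, and its exact value remains open. Our examples depend on the tolerance and assume, as in [19], that the scalar problems are solved exactly.
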